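\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{Notation}{Notation}
\newtheorem{Observation}{Observation}
\newtheorem{Question}{Question}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\EPT}{\mathcal{EPT}}
\newcommand{\E}{\mathbb{E}_{\mathbb{P}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dt}{\Delta t}

\title{A Short Proof of the Cooper--Edgar Theorem on Transfer Entropy under Refinement of the Time Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Transfer entropy (TE) measures how much the past of one stochastic process helps to predict another. Cooper and Edgar defined a continuous time TE and showed, for consistent processes with uniformly bounded discretized divergences, that it is finite exactly when it is the limit of sums of discrete time TE. We give a short, self-contained proof based on a classical integral formula for the Kullback--Leibler divergence. It uses no martingales, Jensen inequalities or truncations, and it gives the limit without assuming boundedness or finiteness. Like the original proof, it requires the $\sigma$-algebras of the time grids to exhaust that of the path space, although we do not need them to be nested. An example shows that this requirement cannot be dropped.
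\end{abstract}

\section{Introduction}

Schreiber \cite{Sch} proposed transfer entropy (TE) as a measure of directed dependence between two time series. Many of the systems to which it is applied evolve in continuous time, and Spinney, Prokopenko and Lizier \cite{SPL} accordingly recast it in terms of measures on paths. Cooper and Edgar \cite{CE} developed this idea for processes with a Polish state space. Their main result, \cite[Theorem 2]{CE}, relates the resulting \emph{expected pathwise transfer entropy} (EPT) to sums of discrete time TE over grids of vanishing mesh.

Their proof has three parts. It first writes each sum as the expected divergence of two product measures. It then proves that these divergences converge, using uniformly integrable martingales and the conditional Jensen inequality. Finally, it exchanges limit and expectation by a truncation argument with a double limit. We know of no later proof of the theorem. The second part could be replaced by a citation of \cite[Theorem 21]{vEH}, but that only moves the work: the proof given there rests on L\'evy's martingale theorem, uniform integrability and lower semicontinuity of the divergence.

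We keep the first part and replace the other two by one argument. The divergence on a $\sigma$-algebra $\mathcal H$ is an integral of suprema $\sup_{A\in\mathcal H}\nu_\gamma(A)$, where the signed measures $\nu_\gamma$ do not depend on $\mathcal H$. Such a supremum grows with $\mathcal H$ and can be computed on a generating algebra. These two facts and Fatou's lemma give the theorem, and densities on different grids are never compared.

The integral formula is not new. It is a case of a representation of $f$-divergences due to \"Osterreicher and Feldman \cite{OF} and, in general, to Liese and Vajda \cite{LV1}; see also \cite{SV}. The idea of deducing convergence along increasing $\sigma$-algebras from this representation is that of Liese and Vajda \cite{LV1,LV2}, whose work is the closest to ours. The corresponding convergence of suprema for von Neumann algebras appears in \cite[Corollary 2.4]{CFLS}. Our contribution is to reduce the whole TE theorem to this formula and to clarify in what sense its limit holds. Besides the Radon--Nikodym theorem, which the definitions require, the proof uses only Tonelli's theorem, Fatou's lemma and the monotone class theorem.

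Sections \ref{disc} and \ref{path} recall the definitions. One point there needs care. In \cite{CE} the $\sigma$-algebras of the grids are taken to grow as the mesh decreases, which is not automatic. We state a weaker form of this premise explicitly, as (\ref{gen}). In Section \ref{limit} we prove the theorem under (\ref{gen}), and in Section \ref{app} we show that it is false if the premise is simply omitted. We close with an open question.

\section{Discrete time transfer entropy on a grid}\label{disc}

Let $\mathbb T\subset\mathbb R_{\ge0}$ be an interval containing $[t_0,T)$, and let $s,r>0$ satisfy $(t_0-\max(s,r),T)\subset\mathbb T$. Let $X$ and $Y$ be adapted processes on $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\in\mathbb T},\mathbb P)$ with values in $(\Sigma,\mathcal X)$, where $\Sigma$ is Polish. For probability measures $P\ll M$ with $f=dP/dM$, write
$$
KL(P\|M)=\int\log f\,dP=\int f\log f\,dM,\qquad 0\log0=0.
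$$

\begin{Notation}
For a mesh $\dt>0$, put $k=\lfloor s/\dt\rfloor$ and $l=\lfloor r/\dt\rfloor$, and let $\Gamma_{\dt}$ be the set of multiples of $\dt$ in $(t_0,T]$. These are the times denoted $\langle T,i,\dt\rangle$, $0\le i<\tau$, in \cite{CE}. For $t\in\Gamma_{\dt}$, let $m^{\omega}_{t,\dt}$ be the regular conditional law of $X_t$ given $(X_{t-j\dt})_{j=1}^{k+1}$, evaluated at $\omega$. Let $p^{\omega}_{t,\dt}$ be the corresponding law when $(Y_{t-j\dt})_{j=1}^{l+1}$ is given as well.
\end{Notation}

\begin{definition}
If $p^\omega_{t,\dt}\ll m^\omega_{t,\dt}$ for all $\omega$, the \emph{transfer entropy from $Y$ to $X$ at $t$} is
$$
\mathbb T^{(k,l),\dt}_{Y\to X}(t)=\int_\Omega KL\big(p^\omega_{t,\dt}\,\big\|\,m^\omega_{t,\dt}\big)\,d\mathbb P(\omega).
$$
We denote its sum over the grid by
$$
S(\dt)=\sum_{t\in\Gamma_{\dt}}\mathbb T^{(k,l),\dt}_{Y\to X}(t).
$$
\end{definition}

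As in \cite[Section 2]{CE}, the existence of these conditional laws and the measurability of the integrand are part of the setting.

\section{Path measures and expected pathwise transfer entropy}\label{path}

Fix a set $H\subset(0,\infty)$ of meshes with $\inf H=0$. All meshes below belong to $H$, and limits as $\dt\downarrow0$ are taken through $H$. In \cite{CE}, $H=(0,\infty)$.

Let $\Omega_X$ be the set of sample paths of $X$. Let $\pi_{\dt}(x)=(x_t)_{t\in\Gamma_{\dt}}$, and let $\G_{\dt}$ be the $\sigma$-algebra on $\Omega_X$ generated by $\pi_{\dt}$.\footnote{The grids of \cite{CE} may contain $T$, so we let paths carry that coordinate. Our $\G_{\dt}$ and $\G$ are written $\mathcal F_{\dt}^{[t_0,T)}$ and $\mathcal F_X^{[t_0,T)}$ there.} The \emph{path measures} are probability measures $P^\omega$ and $M^\omega$, defined on a $\sigma$-algebra $\G$ containing every $\G_{\dt}$, such that for every mesh
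\begin{equation}\label{prod}
P^\omega\circ\pi_{\dt}^{-1}=\bigotimes_{t\in\Gamma_{\dt}}p^\omega_{t,\dt},
\qquad
M^\omega\circ\pi_{\dt}^{-1}=\bigotimes_{t\in\Gamma_{\dt}}m^\omega_{t,\dt}.
\end{equation}
These are equations (3.8) and (3.9) of \cite{CE}.

\begin{definition}
Suppose that the path measures exist and $P^\omega\ll M^\omega$ for all $\omega$. Put
$$
K(\omega)=KL(P^\omega\|M^\omega),\qquad
K_{\dt}(\omega)=KL\big(P^\omega|_{\G_{\dt}}\,\big\|\,M^\omega|_{\G_{\dt}}\big).
$$
The \emph{expected pathwise transfer entropy} from $Y$ to $X$ on $[t_0,T)$ is
$$
\EPT=\EPT^{(s,r)}_{Y\to X}\big|_{t_0}^T=\E[K].
$$
\end{definition}

It remains to say how the grids determine $\G$. The sets
$$
\mathcal A=\{A: A\in\G_{\dt}\text{ for all sufficiently small }\dt\in H\}
$$
form an algebra. We say that the grids \emph{exhaust} $\G$ if
\begin{equation}\label{gen}
\G=\sigma(\mathcal A).
\end{equation}

\begin{Observation}\label{cases}
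Condition (\ref{gen}) holds in each of the following cases.
\begin{itemize}
\item[1.] The sub-$\sigma$-algebras $\G_{\dt}$ of $\G$ have intersection $\G$. This is the setting as printed in \cite[Lemma 2 and (5.7)]{CE}. It makes them all equal, so $\mathcal A=\G$.
\item[2.] The $\G_{\dt}$ grow as $\dt$ decreases, and their union generates $\G$. This growth is asserted after (5.7) in \cite{CE}, and this is the setting in which the proof of Lemma 2 there operates. Here $\mathcal A=\bigcup\G_{\dt}$.
\item[3.] $H$ is a sequence in which each mesh is an integer multiple of the next, such as $2^{-n}$ or $1/n!$, and $\G$ is generated by the $\G_{\dt}$. The grids are then nested, so case 2 applies to any processes.
\end{itemize}
\end{Observation}

\section{Continuous time TE as a limit of discrete time TE}\label{limit}

We begin with two classical identities for the divergence, proved in full. We then recall the consistency conditions and prove the theorem.

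\begin{lemma}\label{add}
Let $P$ and $M$ be probability measures on the $\sigma$-algebra generated by a map $\pi=(\pi_1,\dots,\pi_N)$ into $\Sigma^N$. Suppose that $\pi$ has law $\bigotimes p_i$ under $P$ and law $\bigotimes m_i$ under $M$, where $p_i\ll m_i$ are probability measures. Then $KL(P\|M)=\sum_i KL(p_i\|m_i)$.
\end{lemma}

\begin{proof}
Let $f_i=dp_i/dm_i$. By Tonelli's theorem, the measure with density $\prod f_i(x_i)$ with respect to $\bigotimes m_i$ agrees with $\bigotimes p_i$ on rectangles, and hence equals it. Thus $dP/dM=\prod f_i\circ\pi_i$. Take logarithms and integrate against $P$ term by term. This is allowed because $x\log x\ge-1/e$ makes the negative part of $\log f_i$ integrable under $p_i$.
\end{proof}

\begin{lemma}\label{layer}
Let $P\ll M$ be probability measures. For $\gamma>0$ put $w(\gamma)=\sgn(\gamma-1)/\gamma$, and let $\nu_\gamma$ be the finite signed measure $w(\gamma)(P-\gamma M)$. Then for every sub-$\sigma$-algebra $\mathcal H$,
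\begin{equation}\label{formula}
KL\big(P|_{\mathcal H}\,\big\|\,M|_{\mathcal H}\big)=\int_0^\infty\sup_{A\in\mathcal H}\nu_\gamma(A)\,d\gamma,
\end{equation}
and the integrand is nonnegative and measurable.
\end{lemma}

\begin{proof}
Let $f=dP|_{\mathcal H}/dM|_{\mathcal H}$. On $\mathcal H$ the measure $\nu_\gamma$ has density $w(\gamma)(f-\gamma)$. The supremum is attained on the set where this density is positive, so it equals $\int[w(\gamma)(f-\gamma)]_+\,dM$. For $x\ge0$, the number $w(\gamma)(x-\gamma)$ is positive exactly when $\gamma$ lies strictly between $1$ and $x$. Therefore
$$
\int_0^\infty[w(\gamma)(x-\gamma)]_+\,d\gamma=\int_1^x\frac{x-\gamma}{\gamma}\,d\gamma=x\log x-x+1 .
$$
Put $x=f$, integrate against $M$, and use Tonelli's theorem and $\int f\,dM=1$.
\end{proof}

\begin{definition}[{\cite[Definition 4]{CE}}]
The process $Y$ is \emph{$(s,r)$-consistent upon $X$ on $[t_0,T)$} if the following hold.
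\begin{itemize}
\item[1.] Path measures satisfying (\ref{prod}) exist for every $\omega$.
\item[2.] For all sufficiently small $\dt$, all $t\in\Gamma_{\dt}$ and all $\omega$: (a) $p^\omega_{t,\dt}\ll m^\omega_{t,\dt}$; (b) the corresponding density is $p^\omega_{t,\dt}$-integrable; (c) $K_{\dt}$ is $\mathbb P$-integrable.
\item[3.] $P^\omega\ll M^\omega$ for every $\omega$.
\end{itemize}
\end{definition}

We use the monotone class theorem in its usual form \cite[Theorem 3.4]{Bil}: if a family of sets contains an algebra and is closed under limits of increasing and of decreasing sequences, then it contains the $\sigma$-algebra generated by that algebra. The last assertion of the following theorem is \cite[Theorem 2]{CE}.

\begin{theorem}\label{main}
Suppose that $Y$ is $(s,r)$-consistent upon $X$ on $[t_0,T)$ and that the grids exhaust $\G$, as they do in each case of Observation \ref{cases}. Then, in $[0,\infty]$,
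\begin{equation}\label{goal}
\lim_{\dt\downarrow0}\ \sum_{t\in\Gamma_{\dt}}\mathbb T^{(k,l),\dt}_{Y\to X}(t)=\EPT .
\end{equation}
If moreover there is a constant $C<\infty$ such that
\begin{equation}\label{bound}
K_{\dt}\le C\quad\mathbb P\text{-a.s., for each sufficiently small }\dt,
\end{equation}
then $\EPT\le C$. In particular, under (\ref{bound}), $\EPT<\infty$ if and only if (\ref{goal}) holds.
\end{theorem}

\begin{proof}
By (\ref{prod}) and Lemma \ref{add}, for small $\dt$ we have $K_{\dt}(\omega)=\sum_{t}KL(p^\omega_{t,\dt}\|m^\omega_{t,\dt})$, and so
\begin{equation}\label{sum}
S(\dt)=\E[K_{\dt}].
\end{equation}
Take any sequence $\dt_n\to0$ in $H$, and write $\G_n$ and $K_n$ for $\G_{\dt_n}$ and $K_{\dt_n}$.

Fix $\omega$, and form $\nu_\gamma$ from $P^\omega$ and $M^\omega$. The sets $B\in\G$ with $\nu_\gamma(B)\le\sup_{\mathcal A}\nu_\gamma$ include $\mathcal A$. They form a monotone class, since $\nu_\gamma$ is a finite signed measure, so by (\ref{gen}) they are all of $\G$. Each member of $\mathcal A$ lies in $\G_n$ for large $n$, and hence
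$$
\sup_{\G}\nu_\gamma=\sup_{\mathcal A}\nu_\gamma\le\liminf_n\,\sup_{\G_n}\nu_\gamma .
$$
Integrating in $\gamma$, Lemma \ref{layer} and Fatou's lemma give $K(\omega)\le\liminf_nK_n(\omega)$. Since $\G_n\subset\G$, Lemma \ref{layer} also gives $0\le K_n(\omega)\le K(\omega)$. Thus $K=\lim_nK_n$ is measurable, and by Fatou's lemma again,
$$
\E[K]\le\liminf_n\E[K_n]\le\limsup_n\E[K_n]\le\E[K].
$$
With (\ref{sum}), this proves (\ref{goal}). Under (\ref{bound}) the limit is at most $C$, so both statements in the final equivalence are true.
\end{proof}

\begin{remark}
Consistency conditions 2(b) and 2(c) were not used. Corollaries 1 and 2 of \cite{CE} obtain (\ref{goal}) from $\EPT<\infty$ and weaker forms of (\ref{bound}). Theorem \ref{main} contains both, since its first assertion needs neither hypothesis.
\end{remark}

\section{Application: a single copied bit}\label{app}

This section is not needed for the proof. It gives a pair of processes to which Theorem \ref{main} applies with positive EPT, and it shows that (\ref{gen}) cannot be omitted.

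Let $\Omega=\Sigma=\{0,1\}$, with $\mathbb P$ uniform and every $\mathcal F_t$ the power set. Take $\mathbb T=[0,4]$, $t_0=2$, $T=4$, $s=r=1$, and meshes less than $1$. Define
$$
Y_t(\omega)=\omega\ \text{ for all }t,\qquad X_3(\omega)=\omega,\qquad X_t(\omega)=0\ \text{ for }t\ne3.
$$
For $t\ne3$, both conditional laws of $X_t$ are $\delta_0$. At $t=3$ the past of $X$ is constant while that of $Y$ reveals $\omega$, so $p^\omega_{3,\dt}=\delta_\omega$ and $m^\omega_{3,\dt}=\frac12(\delta_0+\delta_1)$.

Let $x^0$ and $x^1$ be the two sample paths of $X$, and let $\G$ be the power set of $\{x^0,x^1\}$. The measures $P^\omega=\delta_{x^\omega}$ and $M^\omega=\frac12(\delta_{x^0}+\delta_{x^1})$ satisfy (\ref{prod}) for every mesh, and the other consistency conditions are immediate. We have $\EPT=\log2$ and
$$
S(\dt)=K_{\dt}=\begin{cases}\log2&\text{if }3/\dt\text{ is an integer},\\0&\text{otherwise.}\end{cases}
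$$
In particular, (\ref{bound}) holds.

For $H=\{2^{-n}:n\ge1\}$ the grids exhaust $\G$, and $S(\dt)\to\log 2$. For $H=(0,1)$ the algebra $\mathcal A$ is trivial, and $S(\dt)$ has no limit although the EPT is finite. Computing the EPT on $\bigcap\G_{\dt}$ would change its value to $0$ but would not create a limit. So without some premise such as (\ref{gen}), the equivalence in \cite[Theorem 2]{CE} is false.

In fact, when all small real meshes are allowed, one can say exactly when (\ref{goal}) holds.

\begin{proposition}\label{all}
Suppose that $H$ contains an interval $(0,\delta)$, that $Y$ is $(s,r)$-consistent upon $X$ on $[t_0,T)$, that $K$ is measurable, and that (\ref{bound}) holds. Condition (\ref{gen}) is not assumed. Then $\liminf_{\dt\downarrow0}S(\dt)=0$, and (\ref{goal}) holds if and only if $\EPT=0$.
\end{proposition}

\begin{proof}
By (\ref{prod}), $p^\omega_{t,\dt}$ and $m^\omega_{t,\dt}$ are the laws of the coordinate $x_t$ under $P^\omega$ and $M^\omega$. The TE at $t$ is therefore a number $a(t)\ge0$ that does not depend on the grid containing $t$. Any finite set of rationals in $(t_0,T]$ lies in $\Gamma_{1/n!}$ for large $n$, so (\ref{sum}) and (\ref{bound}) give
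$$
\sum_{t\in\mathbb Q\cap(t_0,T]}a(t)\le C.
$$
Now take $\dt_n=n/(n^2+1)$, whose grid consists of rationals. If $u/v\in\Gamma_{\dt_n}$ for positive integers $u$ and $v$, then $n$ divides $u(n^2+1)$, and hence divides $u$. Each term of the convergent series above thus occurs in only finitely many of the sums $S(\dt_n)$, so $S(\dt_n)\to0$. Consequently (\ref{goal}) forces $\EPT=0$. Conversely, Lemma \ref{layer} and (\ref{sum}) give $0\le S(\dt)\le\EPT$ for small $\dt$, so $\EPT=0$ implies (\ref{goal}).
\end{proof}

Under (\ref{bound}), then, a positive EPT can be recovered only along a restricted set of meshes. This is why Theorem \ref{main} allows a general $H$ in addition to the choice $H=(0,\infty)$ of \cite{CE}.

\section{Conclusion}

For consistent processes and exhausting grids, the convergence of discrete time TE to the EPT comes down to one fact: a finite signed measure has the same supremum on an algebra as on the $\sigma$-algebra it generates. The restrictive hypothesis is (\ref{prod}). As the proof of Proposition \ref{all} shows, it forces the one-step conditional laws to be independent of the mesh. Lemma \ref{layer} and the limit argument do not use it, which suggests the following question.

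\begin{Question}
Suppose that the measures on each grid are built by composing the one-step kernels along the path, instead of multiplying their values at a fixed $\omega$. For which processes do these measures converge, and when does $S(\dt)$ tend to the expected divergence of their limits through all real meshes?
\end{Question}

\end{document}
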